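# PARAMETER REDUNDANCY IS EQUIVALENT TO NON-EXISTENCE OF THE MAXIMUM LIKELIHOOD ESTIMATE BEYOND A SHARP SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sampling zeros in a contingency table can make a log-linear model parameter redundant, and can prevent the maximum likelihood estimate (MLE) from existing. Sharifi Far, Papathomas and King showed that a redundant model has no MLE exactly when certain score equations cannot be satisfied. We show that for sampled data this condition can be dropped, and we find the sample size from which this is so. We define a critical size $N_*$, which equals the number of parameters when the cells are equally likely. With probability tending to one, the model is redundant up to $(1-\varepsilon)N_*$ observations. From $(1+\varepsilon)N_*$ observations onwards, redundancy, non-existence of the MLE and the presence of a zero sufficient marginal are equivalent. The result covers every hierarchical model of bounded order, with any number of variables and any comparable numbers of levels. The variables may be dependent, provided that changing one of them changes a cell probability by a bounded factor.

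## 1. Introduction

Log-linear models are the standard way of describing associations between categorical variables. When the variables are numerous, or have many levels, most cells of the contingency table are empty. These zeros raise two questions. One is whether the positive cells identify the parameters. If they do not, the model is parameter redundant (Catchpole and Morgan, 1997). The other is whether the likelihood attains its maximum.

The second question was answered by Haberman (1974), and in polyhedral terms by Eriksson et al. (2006) and Fienberg and Rinaldo (2012). Wang, Rauh and Massam (2019) approximate the resulting conditions in large tables, and Kosmidis (2026) classifies the estimate of any linear combination of parameters. Sample sizes that ensure existence are given for several discrete exponential families by Bogdan, Bosy and Skalski (2022).

The two questions were linked by Sharifi Far, Papathomas and King (2019), whom we cite as SPK. A model without an MLE is always redundant. A redundant model may still have an MLE, because the likelihood imposes what SPK call esoteric constraints. Their Theorem 2 separates these two situations by a system of equations in the score vector. It does not say when each situation arises.

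We determine the sample size beyond which the score equations are no longer needed. Beyond it, with high probability, a model is redundant if and only if its MLE does not exist, and both can be read from the sufficient marginals. If the zero marginals are not too many, they also give the deficiency and all the redundant directions. The theorem of SPK applies to every table, whereas this stronger conclusion applies to tables sampled under condition (1.2) below.

The closest earlier results concern the rank of particular random matrices. Take binary variables, equally likely cells, and the model with all interactions up to a fixed order. If it has $p$ parameters, then $(1+\varepsilon)p$ observations give full rank, by the work of Abbe, Shpilka and Wigderson (2015) on Reed–Muller codes; see also Baldi and Vershynin (2019). For tensor powers of random sign vectors, Luh (2026) reaches the dimension exactly, which is finer than our result in that case.

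Our results for many levels are analogues of the connectivity theorems for random simplicial complexes (Linial and Meshulam, 2006; Meshulam and Wallach, 2009; Kahle and Pittel, 2016; Łuczak and Peled, 2018). Vojnović and Wang (2026) prove a result of this kind for designs in the $\beta$-model. For arbitrary matrices, the sampling theorem of Karger (1998) locates the sample size for full rank within a factor of order $\log p$. We know of no earlier sharp result for general hierarchical models or for dependent variables.

Section 1.1 sets out the notation. Section 2 recalls the parameter redundancy approach and defines the critical sample size. Section 3 states the criteria for existence of the MLE. Section 4 gives the main theorem, with examples showing that it is sharp, and Section 5 is a discussion. Proofs are collected in the Appendix.

### 1.1 Log-linear models for sampled tables

Consider $m$ variables, where variable $j$ has levels $0,\dots,l_j-1$. Let $L$ be the set of cells $x=(x_1,\dots,x_m)$, with counts $y_x$. For a set $e$ of variables, $x_e$ denotes the corresponding coordinates and $L_e$ the set of their values.

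A hierarchical model is specified by a family $\mathcal E$ of sets of variables that is closed under taking subsets:
$$\log\mu_x=\sum_{e\in\mathcal E}\theta^e(x_e). \tag{1.1}$$
We use corner point constraints, so that $\theta^e(x_e)=0$ if a coordinate of $x_e$ is zero. Then $\log\boldsymbol\mu=A\boldsymbol\theta$, where $A$ has full column rank
$$p=\sum_{e\in\mathcal E}\prod_{j\in e}(l_j-1).$$
We regard the column space $\mathcal M$ of $A$ as a space of functions on $L$. The *order* $k\ge1$ of the model is the largest size of a member of $\mathcal E$.

A *slice* is a set $\{x:x_e=c\}$ with $e\in\mathcal E$ and $c\in L_e$. Its indicator belongs to $\mathcal M$, and there are at most $2^kp$ slices. If $e$ is maximal in $\mathcal E$, the total count in the slice is a *sufficient marginal*.

The table is formed from the first $N$ of a sequence of independent observations with positive cell probabilities $\pi(x)$. We assume that, for some $l\ge2$ and $R\ge1$,
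$$l\le l_j\le Rl\ \text{ for all } j,\qquad \pi(x)\le R\,\pi(x')\ \text{ whenever } x,x' \text{ differ in one variable}. \tag{1.2}$$
This allows independent variables with unequal level probabilities, latent class mixtures of these, and Markov random fields with bounded local fields. Cell probabilities may differ by a factor as large as $R^m$, and $\pi$ need not belong to the fitted model.

## 2. The parameter redundancy approach

### 2.1 The deficiency of a model

The derivative matrix of SPK has entries $D_{sx}=\partial(y_x\log\mu_x)/\partial\theta_s=y_xA_{xs}$. The model is parameter redundant if $\boldsymbol\alpha^{\mathsf T}D=\mathbf 0$ for some $\boldsymbol\alpha\ne\mathbf 0$. The map $\boldsymbol\alpha\mapsto f=A\boldsymbol\alpha$ identifies the solutions with
$$\mathcal N=\{f\in\mathcal M: f(x)=0\text{ whenever }y_x>0\}.$$
The *deficiency* is $d=\dim\mathcal N$, and $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_d$ denotes a basis of the solutions.

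### 2.2 The esoteric constraints

The score vector of the Poisson likelihood is $\mathbf U(\boldsymbol\theta)=A^{\mathsf T}(\mathbf y-\boldsymbol\mu(\boldsymbol\theta))$. For $f=A\boldsymbol\alpha\in\mathcal N$ we have
$$\boldsymbol\alpha^{\mathsf T}\mathbf U(\boldsymbol\theta)=-\sum_x f(x)\mu_x(\boldsymbol\theta). \tag{2.1}$$
The esoteric constraints arise from setting (2.1) to zero. By Theorem 2 of SPK, a redundant model has no MLE if and only if, for some $j$, the equation $\boldsymbol\alpha_j^{\mathsf T}\mathbf U(\boldsymbol\theta)=0$ has no finite solution. If the equations are checked one at a time, the choice of basis matters.

**Example 1.** Fit the saturated model to one variable with counts $(y_0,0,0)$, where $y_0>0$. The MLE does not exist. The functions $(0,1,-1)$ and $(0,1,-2)$ form a basis of $\mathcal N$. They give the equations $\mu_1=\mu_2$ and $\mu_1=2\mu_2$, each of which has finite solutions. The criterion must therefore be applied to the equations jointly, or to a suitable basis.

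### 2.3 The critical sample size

For a set $Z$ of cells, let $d(Z)$ be the deficiency of a table whose zero cells are exactly those in $Z$. It is the dimension of the space of functions in $\mathcal M$ that vanish outside $Z$. Any table with fewer than $d(Z)$ observations in $Z$ is redundant.

**Definition 1.** The *critical sample size* is
$$N_*=\max_{\emptyset\ne Z\subseteq L}\frac{d(Z)}{\pi(Z)}.$$

Ratios of this form appear in the base packing theorem of Edmonds (1965). For many models, $N_*$ is close to the number of parameters.

**Proposition 1.** *If $\pi$ is uniform, then $N_*=p$. In general, if (1.2) holds and no variable is involved in more than $h$ parameters, then*
$$p\le N_*\le p+k^2(2R^2)^k\,h .$$

See the Appendix for the proof. For the model with all $k$-factor interactions in an $l^m$ table, we have $h\le kp/m$. Hence $N_*=p\{1+O(1/m)\}$ for every $\pi$ that satisfies (1.2).

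**Example 2.** Take $m$ independent binary variables, and the model with maximal sets $\{1,j\}$, $j=2,\dots,m$, so that $p=2m$. Let $x_1=0$ have probability $q\le1/2$, and let the other variables be uniform. The set $Z=\{x_1=0\}$ has $d(Z)=m$, so $N_*\ge m/q$. If a set $Z$ contains proportions $u_0$ and $u_1$ of the cells with $x_1=0$ and $x_1=1$, then Proposition 1 applied to each half gives $d(Z)\le m(u_0+u_1)\le m\pi(Z)/q$. Hence $N_*=p/(2q)$. For $q=0.1$, this is five observations per parameter.

## 3. The existence of the maximum likelihood estimator

We use the following known facts (Haberman, 1974; Fienberg and Rinaldo, 2012). The MLE exists if and only if some table with strictly positive real entries has the observed sufficient marginals. Equivalently, $\mathcal N$ contains no non-negative function other than zero. For a decomposable model, the MLE exists if and only if all sufficient marginals are positive.

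The indicator of an empty slice is a non-negative member of $\mathcal N$. Hence, for every table,
$$\text{a sufficient marginal is zero}\ \Longrightarrow\ \text{the MLE does not exist}\ \Longrightarrow\ \text{the model is redundant}. \tag{3.1}$$
Examples 3 and 4 of SPK show that neither implication can be reversed in general.

## 4. Comparison of the two approaches

SPK distinguish three cases:

i. The model is not redundant, and the MLE exists.

ii. The model is redundant, and the MLE does not exist.

iii. The model is redundant, and the MLE exists because of the esoteric constraints.

The next theorem shows that case i does not occur before the critical sample size, and that case iii does not occur after it.

**Theorem 1.** *Fix $k\ge1$, $R\ge1$, $0<\varepsilon<1$ and $0<\rho<1/(1+R^{3k})$. Consider a hierarchical model of order $k$ with $p$ parameters, and assume (1.2). With probability tending to one as $p\to\infty$, uniformly in $m$, the numbers of levels, $\mathcal E$ and $\pi$, the following hold for all $N$ simultaneously.*

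*(a) If $N\ge(1+\varepsilon)N_*$, the model is parameter redundant if and only if the MLE does not exist, and this happens if and only if a sufficient marginal is zero.*

*(b) If $N\ge(1+\varepsilon)N_*$ and the number $z$ of zero sufficient marginals is at most $l^{k\rho}$, then $d=z$, and the indicators of the corresponding slices form a basis of $\mathcal N$.*

*(c) If $N\le(1-\varepsilon)N_*$, the model is parameter redundant.*

See the Appendix for the proof. Part (b) supplies an explicit basis for the criterion of SPK. By (2.1), every vector of this basis fails its score equation. Both approaches then remove exactly the cells that lie in a zero marginal, and $p-z$ combinations of parameters are estimable.

Let $\tau_0\le\tau_1\le\tau_2$ be the first sample sizes at which, respectively, all sufficient marginals are positive, the MLE exists, and the model is not redundant.

**Corollary 1.** *In the setting of Theorem 1, $\tau_2/\max(N_*,\tau_0)\to1$ in probability. With probability tending to one, $\tau_0\ge(1+\varepsilon)N_*$ implies $\tau_0=\tau_1=\tau_2$. For an $l^m$ table with equally likely cells,*
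$$\frac{\tau_2}{\max(p,\ l^k\log p)}\to1\quad\text{in probability}.$$

Three examples show the limits of the theorem. They concern the sample size in (a), the exponent in (b), and the condition on the levels.

**Example 3.** Take any decomposable model of order $k$, with $l$ fixed and $p\to\infty$. Under (1.2), every slice has probability at least $(R^2l)^{-k}$. By a union bound, all marginals are positive with high probability after $2(R^2l)^k\log p$ observations, and the MLE then exists. By (c), case iii holds from that point up to $N=(1-\varepsilon)N_*$. Thus $1+\varepsilon$ in (a) cannot be replaced by $1-\varepsilon$, for any such model and any $\pi$ satisfying (1.2).

**Example 4.** When $R=1$, part (b) allows every $\rho<1/2$. Fit the independence model to an $l\times l$ table with equally likely cells and $N=\lfloor(1/2-\eta)l\log l\rfloor$, where $0<\eta<1/2$. The expected number of empty rows and columns is $O(l^{1/2+\eta})$.

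The number of observations that are alone in both their row and their column has mean $N(1-1/l)^{2(N-1)}\to\infty$. Its second factorial moment is at most $N^2(1-2/l)^{2(N-2)}$, which is at most $1+o(1)$ times the squared mean. So such an observation exists with high probability. The indicator of its row minus that of its column lies in $\mathcal N$, and is not a combination of empty rows and columns. Hence (b) fails for every $\rho>1/2$.

**Example 5.** Fit $(XY,XZ,YZ)$ to a $2\times2\times l$ table of independent Poisson counts with mean $(\log l)/2$. The sample size is about $2l\log l$, while $N_*=p=3l+1$. A given $2\times2$ layer has an empty row or column with probability $(4+o(1))/l$. Its zeros are exactly one of the two diagonals with probability $(2+o(1))/l$. So, with limiting probability $e^{-4}(1-e^{-2})$, no layer has an empty row or column, some layer has a diagonal of zeros, and some layer has no zeros.

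In that event the model is redundant, because a row indicator minus a column indicator within the diagonal layer lies in $\mathcal N$. Every layer with zeros can be made positive by adding a small multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Subtracting the total from a layer without zeros preserves all sufficient marginals, so the MLE exists. The condition on the levels in (1.2) therefore cannot be omitted.

## 5. Discussion

Under (1.2), esoteric constraints rescue the MLE only when the sample size is at most about $N_*$. For larger samples, neither symbolic algebra nor linear programming is needed to detect redundancy or non-existence, since the marginals decide both.

These are statements about typical tables. For an arbitrary pattern of zeros, the exact criteria of Sections 2.2 and 3 are still required. The proof does not give a useful rate of convergence, and it does not resolve sample sizes of the form $(1+o(1))N_*$. Further work could address this window, and models whose order grows with the number of variables.

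## Appendix

Put $\beta=1/(R^2l)$. By (1.2), for every variable $j$ and level $v$,
$$\beta\le\pi(x_j=v\mid\text{the values of any set of other variables})\le R/l. \tag{A.1}$$
For a space $W$ of functions, $\operatorname{supp}W$ is the set of cells at which some member of $W$ is non-zero. Definition 1 is equivalent to
$$N_*=\max\{\dim W/\pi(\operatorname{supp}W):\ W\text{ a non-zero subspace of }\mathcal M\}. \tag{A.2}$$

We let the observations arrive at the times of a Poisson process of rate one, and write $\mathcal N(t)$ for the space $\mathcal N$ at time $t$. Counts in disjoint sets of cells, or in disjoint time intervals, are then independent. We use the usual Chernoff bounds for Poisson and binomial variables. The letters $C,c_0$ denote positive constants that depend only on the fixed quantities and may change from line to line.

### A.1 The support of a subspace

Every function on $L$ is a unique polynomial of degree less than $l_j$ in each $x_j$. The monomials whose set of variables belongs to $\mathcal E$ form a basis of $\mathcal M$. Order monomials lexicographically, comparing the exponent of $x_m$ first, then that of $x_{m-1}$, and so on. The non-zero members of a space $W$ have exactly $\dim W$ distinct leading monomials, which we call the leading monomials of $W$.

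The first lemma adapts the footprint bound (Geil and Høholdt, 2000) to dependent variables. Bounds on the supports of subspaces are also used to study rank by Abbe, Shpilka and Wigderson (2015).

**Lemma 1.** *Let $\mathcal G$ be a family of sets of $i\ge1$ variables, with no variable in more than $\Delta$ of them. If $W$ has $r$ leading monomials whose set of variables is in $\mathcal G$, then*
$$1-\pi(\operatorname{supp}W)\le\exp\{-\beta^ir/(i\Delta)\}.$$

*Proof.* Assume $r>0$. Greedy colouring splits $\mathcal G$ into at most $i\Delta$ classes of pairwise disjoint sets. One class $e_1,\dots,e_\nu$ accounts for at least $r/(i\Delta)$ of the leading monomials. Draw $x$ from $\pi$, and reveal $x_1,x_2,\dots$ in turn.

A *tail* at step $j$ is a monomial $u$ in $x_{j+1},\dots,x_m$. Expand each $f\in W$ in tails, with coefficients that are functions of $x_1,\dots,x_j$. Let $W_u$ be the space of coefficients of $u$ in those $f$ that contain no tail larger than $u$. Call $u$ *alive* at step $j$ if some member of $W_u$ is non-zero at the revealed values. At step $0$, the alive tails are the leading monomials. At step $m$, the only tail is $1$, and it is alive exactly when $x\in\operatorname{supp}W$.

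Suppose that $x_j^bu$ is alive at step $j-1$. After substituting $x_1,\dots,x_{j-1}$, the space $W_u$ then contains a polynomial in $x_j$ of degree exactly $b$. This has two consequences.

- If $b=0$, then $u$ is alive at step $j$.
- If $x_j^bu$ is alive for $s$ different values of $b$, the substituted space has dimension at least $s$, so its support contains at least $s$ levels. By (A.1), $u$ is alive at step $j$ with conditional probability at least $s\beta$.

For $1\le a\le\nu$, put $e_a(j)=e_a\cap\{j+1,\dots,m\}$. Let $Z_a(j)$ be $\beta^{|e_a(j)|}$ times the number of alive tails at step $j$ whose set of variables is $e_a(j)$. Then $0\le Z_a(j)\le1$. If $j\notin e_a$, the first consequence gives $Z_a(j)\ge Z_a(j-1)$. If $j\in e_a$, the second gives
$$E\{Z_a(j)\mid x_1,\dots,x_{j-1}\}\ge Z_a(j-1).$$
Each $j$ belongs to at most one $e_a$, so $\prod_a\{1-Z_a(j)\}$ is a supermartingale. It starts at a value at most $\exp\{-\beta^ir/(i\Delta)\}$ and ends at the indicator of $x\notin\operatorname{supp}W$. ∎

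**Proof of Proposition 1.** Taking $Z=L$ gives $N_*\ge p$. Let $\pi$ be uniform, and let $\phi_1,\dots,\phi_p$ be a basis of $\mathcal M$ that is orthonormal under $\pi$. The function $\sum_s\phi_s(x)^2$ does not depend on the basis. It is constant, because $\mathcal M$ is invariant under permutations of levels, and so it equals $p$. Choosing the basis to extend one of $W$ gives $\dim W\le p\,\pi(\operatorname{supp}W)$. Hence $N_*=p$.

For general $\pi$, let $W\subseteq\mathcal M$ have dimension $w>0$. If $1$ is a leading monomial of $W$, then $\operatorname{supp}W=L$ and the ratio in (A.2) is at most $p$. Otherwise, for some $i$ with $1\le i\le k$, at least $w/k$ leading monomials have exactly $i$ variables. Each variable lies in at most $h/(l-1)^i$ members of $\mathcal E$ of size $i$. Since $\beta(l-1)\ge1/(2R^2)$, Lemma 1 gives
$$\pi(\operatorname{supp}W)\ge1-e^{-w/H},\qquad H=k^2(2R^2)^kh .$$
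The result follows from $w/(1-e^{-w/H})\le w+H$. ∎

### A.2 The deficiency at the critical sample size

The next lemma is the main step. It is an approximate, random counterpart of the theorem of Rado (1942) on independent transversals.

**Lemma 2.** *Given $k$, $R$ and $0<\eta<1$, there are $C,c_0>0$ with the following property. Suppose that the model has order at most $k$, that (1.2) holds, and that $t\ge\max(N_*,Cl^k)$. Then $\dim\mathcal N(t)\le6\eta t$ with probability at least $1-e^{-c_0t}$.*

*Proof. Step one: splitting the variables.* Let $h_j$ be the number of basis monomials of $\mathcal M$ that involve $x_j$, with $h_j=0$ for $j>m$. Relabel the variables so that $h_1\ge h_2\ge\cdots$. Then $\sum_jh_j\le kp\le kt$, and so $h_j\le kt/j$. Put
$$\omega=k(2R^2)^k\log(1/\eta),\qquad j_0=0,\qquad j_{s+1}=j_s+\big\lceil k^2\,2^{2^{j_s}}\omega/\eta\big\rceil .$$
For some $s\le k/\eta$, the sum of $h_j$ over $j_s<j\le j_{s+1}$ is at most $\eta t$. Fix such an $s$. Let $J$ be the set of variables $j\le j_s$, whose size is bounded by a constant. Call the variables $j>j_{s+1}$ *light*. Each light variable has $h_j\le h:=kt/j_{s+1}$.

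Let $\mathcal M'$ be spanned by the basis monomials that involve at least one light variable and no variable in $(j_s,j_{s+1}]$. For $C$ large, its codimension in $\mathcal M$ is at most
$$\eta t+2^{|J|}(Rl)^k\le2\eta t .$$

The *type* of a non-empty set $e\in\mathcal E$ of light variables is the pair $\sigma=(|e|,\Lambda)$, where $\Lambda=\{g\subseteq J:g\cup e\in\mathcal E\}$. There are at most $k2^{2^{|J|}}$ types. Let $H_\sigma$ be the model space on $L_J$ defined by $\Lambda$. Its dimension $p_\sigma$ is at most $2^{|J|}(Rl)^{k-1}$. Let $P_\sigma$ be spanned by the monomials whose set of variables has type $\sigma$. Then
$$\mathcal M'=\bigoplus_\sigma H_\sigma\otimes P_\sigma .$$

Call a subspace of $\bigoplus_\sigma P_\sigma$ *rich* if, for some $\sigma$, it has at least $\omega h/p_\sigma$ leading monomials of type $\sigma$. A light variable lies in at most $h/\{p_\sigma(l-1)^i\}$ sets of type $\sigma=(i,\Lambda)$. Applying Lemma 1 to $\pi(\cdot\mid x_J=c)$ shows that, for every rich $W$ and every $c\in L_J$,
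$$\pi(\text{all members of }W\text{ vanish at }x\mid x_J=c)\le\eta. \tag{A.3}$$

*Step two: two bounds that hold simultaneously.* For $\Gamma\subseteq L_J$, let $H_\sigma^\Gamma$ consist of the members of $H_\sigma$ that vanish on $\Gamma$. The members of $\mathcal M'$ that vanish whenever $x_J\in\Gamma$ form the space
$$\mathcal M^\Gamma=\bigoplus_\sigma H^\Gamma_\sigma\otimes P_\sigma .$$
Put $\mathcal N^\Gamma(u)=\mathcal M^\Gamma\cap\mathcal N(u)$. Let $Z^\Gamma$ be the set of cells $x$ such that $x_J\in\operatorname{supp}H^\Gamma_\sigma$ for some $\sigma$. By (A.2), $t\pi(Z^\Gamma)\ge\dim\mathcal M^\Gamma$.

Call an observation with $x_J=c$ *wasted* for $\Gamma$ if the restriction of $\mathcal N^\Gamma$ to $x_J=c$ is rich just before it arrives, but it does not lower $\dim\mathcal N^\Gamma$. By (A.3), each observation is wasted with conditional probability at most $\eta$. So, for fixed $\Gamma$, the following hold at time $t$ except with probability $2e^{-\eta^2t/3}$:
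$$\#\{\text{wasted observations}\}\le2\eta t,\qquad \#\{\text{observations in }Z^\Gamma\}\ge\dim\mathcal M^\Gamma-\eta t. \tag{A.4}$$
Let $q=\sum_\sigma p_\sigma=O(l^{k-1})$. The number of sets with $|\Gamma|\le q$ is at most $(|L_J|+1)^q=\exp\{O(l^k)\}$. For $C$ large, (A.4) therefore holds for all of them with probability at least $1-e^{-c_0t}$. Assume that it does.

*Step three: choosing $\Gamma$.* Start from $\Gamma=\emptyset$. Look for $c\in\bigcup_\sigma\operatorname{supp}H^\Gamma_\sigma$ such that the restriction of $\mathcal N^\Gamma(t)$ to $x_J=c$ is not rich. If there is one, add it to $\Gamma$ and repeat.

Call a type $\sigma$ *active* at such a step if $c\in\operatorname{supp}H^\Gamma_\sigma$. The step lowers $\dim H^\Gamma_\sigma$ for each active type. So $\sigma$ is active at most $p_\sigma$ times, and there are at most $q$ steps.

A step lowers $\dim\mathcal N^\Gamma(t)$ by the dimension of the restriction. The restriction involves only monomials of active types and is not rich. Its dimension is therefore at most the sum of $\omega h/p_\sigma$ over the active types. The total loss over all steps is at most
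$$k2^{2^{|J|}}\omega h\le\eta t .$$

For the final $\Gamma$, the restriction at every $c\in\bigcup_\sigma\operatorname{supp}H^\Gamma_\sigma$ is rich at time $t$. It was also rich at all earlier times, because enlarging a space preserves its leading monomials. Hence every observation in $Z^\Gamma$ either was wasted or lowered $\dim\mathcal N^\Gamma$. By (A.4), $\dim\mathcal N^\Gamma(t)\le3\eta t$. Adding the loss $\eta t$ and the codimension $2\eta t$ proves the lemma. ∎

**Lemma 3.** *Given $k$, $R$ and $\varepsilon,\delta\in(0,1)$, there are $C,c_0>0$ with the following property. Suppose that the model has order at most $k$, that (1.2) holds, and that $t\ge\max\{(1+\varepsilon)N_*,Cl^k\}$. Let $X$ be a fixed set of cells with $\pi(X)\le\delta$. Let $W(t)$ consist of the members of $\mathcal M$ that vanish at all observations outside $X$ up to time $t$. Then, with probability at least $1-3e^{-c_0t}$,*
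$$\pi(X\cup\operatorname{supp}W(t))\le13\delta/\varepsilon .$$

*Proof.* Put $u=t/(1+\varepsilon)$. Except with probability $2e^{-c_0t}$, Lemma 2 gives $\dim\mathcal N(u)\le\delta t$, and at most $2\delta t$ observations fall in $X$ by time $u$. Then $\dim W(u)\le3\delta t$.

As long as $\pi(\operatorname{supp}W\setminus X)>12\delta/\varepsilon$, the dimension of $W$ falls at rate at least $12\delta/\varepsilon$. The remaining time is $t-u\ge\varepsilon t/2$. So the probability that this inequality persists until $t$ is at most the probability that a Poisson variable with mean $6\delta t$ is at most $3\delta t$. This is at most $e^{-c_0t}$. ∎

### A.3 Alternating sums

We use alternating sums at random points, as in low-degree testing (Alon et al., 2005). For a set $T$ of variables, $a,v\in L_T$, and values $x'$ of the other variables, put
$$\partial_Tf(a,v;x')=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(a_{T'},v_{T\setminus T'},x').$$
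We call the cells with $T'\ne T$ the *lower corners*. If $f$ vanishes at all of them, then $\partial_Tf(a,v;x')=f(a,x')$.

The operator $\partial_T$ annihilates any function that does not depend on some variable of $T$. Hence, for $f\in\mathcal M$ and $T\in\mathcal E$, the function $\partial_Tf(a,v;\cdot)$ belongs to the *link model*
$$\{g: g\cap T=\emptyset,\ g\cup T\in\mathcal E\}.$$
This model has order at most $k-|T|$. When $|T|=k$, it contains only constants.

We also use a comparison of distributions. Let $|T|\le k$, and let $E,E'$ be non-empty subsets of $L_T$. Draw $x$ from $\pi(\cdot\mid x_T\in E)$ and replace $x_T$ by a uniformly chosen element of $E'$. Then
$$\text{the law of the new cell is at most }R^{2k}\,\pi(\cdot\mid x_T\in E'). \tag{A.5}$$
Indeed, by (1.2), the ratio of the two laws lies between $R^{-k}$ and $R^k$ times a constant, and both laws have total mass one.

**Lemma 4.** *If $f\in\mathcal M$ satisfies $\pi(f\ne0\mid G)<(2R)^{-2k}$ for every slice $G$, then $f=0$.*

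*Proof.* Suppose that $f\ne0$, and write it in the form (1.1). Choose $e$ maximal such that $\theta^e(a)\ne0$ for some $a$. For all $v$ and $x'$,
$$\theta^e(a)=\partial_ef(a,0;x')=\sum_{T\subseteq e}(-1)^{|e\setminus T|}\,\partial_ef\big((a_T,0_{e\setminus T}),v;x'\big).$$
The second equality follows by writing, in each variable, the difference between levels $a_j$ and $0$ as the difference between $a_j$ and $v_j$ minus that between $0$ and $v_j$.

Choose $v$ uniformly, and $x'$ independently from its marginal law under $\pi$. The right side is a signed sum of at most $4^k$ values of $f$. By (A.5), each is non-zero with probability less than $4^{-k}$. So they all vanish for some $v$ and $x'$, a contradiction. ∎

### A.4 Proofs of the main results

**Proof of Theorem 1.** It suffices to consider an arbitrary sequence of models with $p\to\infty$, and we may pass to subsequences. "With high probability" refers to this sequence.

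For (c), suppose first that $N_*/l^k\to\infty$. Let $W$ attain the maximum in (A.2). Lemma 1, applied to one leading monomial, gives
$$\pi(\operatorname{supp}W)\ge1-e^{-\beta^k}\ge\beta^k/2, \tag{A.6}$$
a bound that holds for every non-zero subspace of $\mathcal M$. Thus $\dim W=N_*\pi(\operatorname{supp}W)\to\infty$. Among the first $\lfloor(1-\varepsilon)N_*\rfloor$ observations, the number in $\operatorname{supp}W$ is binomial with mean at most $(1-\varepsilon)\dim W$. With high probability it is less than $\dim W$, and the model is redundant.

Suppose instead that $N_*=O(l^k)$. Then $l\to\infty$. For one $e\in\mathcal E$ of size $k$, each of its at least $l^k$ slices is empty at time $2N_*$ with probability bounded away from zero, independently. So one of them is empty with high probability, and by that time more than $N_*$ observations have arrived. Redundancy is preserved when observations are removed, so (c) follows in both cases.

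By (3.1), part (a) follows from the case $z=0$ of (b). We prove (b) for all times $t\ge(1+\varepsilon)N_*$. Applying this with $\varepsilon/2$ gives the statement for sample sizes, because with high probability fewer than $(1+\varepsilon)N_*$ observations arrive by time $(1+\varepsilon/2)N_*$.

If $l$ is bounded, apply Lemma 3 with $X=\emptyset$ and $13\delta/\varepsilon<\beta^k/2$. By (A.6), $\mathcal N((1+\varepsilon)N_*)=\{0\}$ with high probability, and $d=z=0$ from then on.

Assume from now on that $l\to\infty$. As in Łuczak and Peled (2018), we first show that almost all cells are determined, and then treat the rest locally.

*Step one: the relevant times.* Call a slice *top* if it fixes $k$ variables. Let $K$ be the number of members of $\mathcal E$ of size $k$, so that $K(l-1)^k\le p$. For distinct top slices $G$ and $G'$, (A.1) gives
$$\beta^k\le\pi(G)\le(R/l)^k,\qquad \pi(G'\mid G)\le R/l. \tag{A.7}$$
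Put $Q=R^{3k}$ and fix $\rho'$ with $\rho<\rho'<1/(1+Q)$. Define $t_*$ by
$$\sum_{G\text{ top}}e^{-t_*\pi(G)}=l^{k\rho'},$$
and put
$$t_0=\max\{(1+\varepsilon)N_*,\,t_*\},\qquad t_1=(1-\varepsilon/4)t_0,\qquad\lambda=t_0/l^k .$$
Then $t_1\ge(1+\varepsilon/2)N_*$. There are at least $l^k$ top slices, and their probabilities differ by a factor of at most $Q$. Hence
$$e^{-t_0\pi(G)}\le l^{-k(1-\rho')/Q}\quad\text{for every top slice }G. \tag{A.8}$$
In particular, $\lambda\ge c_0\log l$. Since also $\lambda\ge p/l^k$, we have $\lambda\ge c_0\log p$.

Suppose that $t_*>(1+\varepsilon)N_*$. Then $p\le t_*\le\beta^{-k}\log(2^kp)$, so $K=O(\log l)$. For some $e$ of size $k$, the number of its slices that are empty at time $t_*$ is a sum of independent indicators with mean at least $l^{k\rho'}/K$. So, with high probability, $z>l^{k\rho}$ at all times up to $t_*$. It therefore remains to prove (b) for $t\ge t_0$.

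*Step two: slices that are not top.* Put $\Omega=\operatorname{supp}\mathcal N(t_1)$ and $\delta=(2R)^{-4k}/2$. We show that, with high probability,
$$\pi(\Omega\mid G)\le\delta\quad\text{for every slice }G\text{ that is not top}. \tag{A.9}$$

Fix $G=\{x_e=c\}$ with $|e|<k$. For $T\subseteq e$, define the block
$$B_T=\{x: x_j=c_j\text{ for }j\in T,\ x_j\ne c_j\text{ for }j\in e\setminus T\}.$$
The blocks are disjoint, and $B_e=G$. Consider the members of $\mathcal M$ that vanish at all observations up to time $t_1$ in the blocks $B_{T'}$ with $T'\subseteq T$. Let $\Omega_T$ be the part of their support that lies in $B_T$. Then $\Omega\cap G\subseteq\Omega_e$.

We regard $B_T$ as a table in the variables outside $T$, with law $\pi_T=\pi(\cdot\mid B_T)$. It satisfies (1.2) with $l-1$ and $2R$ in place of $l$ and $R$. Let $N_T$ be the critical sample size of the link model of $T$ on this table. We claim that
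$$N_T\le\{1+R/(l-1)\}^k\,\pi(B_T)\,N_*. \tag{A.10}$$
Take any subspace of that link model. For each $j\in e\setminus T$ in turn, extend its functions to the missing level $c_j$ by copying the level that carries the least $\pi$-mass of the current support. By (1.2), this multiplies the mass of the support by at most $1+R/(l-1)$. Finally, extend by zero outside $\{x_T=c_T\}$. The result is a subspace of $\mathcal M$ of the same dimension, so (A.2) gives (A.10).

The expected number of observations in $B_T$ by time $t_1$ is $t'=t_1\pi(B_T)$. For large $l$, (A.10) and (A.1) give
$$t'\ge(1+\varepsilon/4)N_T,\qquad t'\ge c_0\lambda\,l^{k-|T|}.$$
Since $\lambda\to\infty$, Lemma 3 applies to the link model on $B_T$, with $\varepsilon/4$ in place of $\varepsilon$ and $k-|T|$ in place of $k$.

Define constants $\delta_{-1}<\dots<\delta_{k-1}=\delta$ by $\delta_i=52\cdot2^kR^{2k}\delta_{i-1}/\varepsilon$. We prove $\pi_T(\Omega_T)\le\delta_{|T|}$ by induction on $|T|$. Condition on the observations in the blocks $B_{T'}$ with $T'\subsetneq T$, and suppose that the bound holds for these blocks.

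For $v\in L_T$ with $v_j\ne c_j$ for all $j\in T$, let $X_v$ be the set of cells $(c_T,x')\in B_T$ for which some lower corner $(c_{T'},v_{T\setminus T'},x')$ lies in $\Omega_{T'}$. Apply (A.5) to $\pi$ conditioned on $x_j\ne c_j$ for all $j\in e\setminus T$, and average over $v$. This gives a $v$ with
$$\pi_T(X_v)\le2^kR^{2k}\delta_{|T|-1}.$$
For $T=\emptyset$, this set is empty. In every case, it is independent of the observations in $B_T$.

Let $f$ be any of the functions that define $\Omega_T$. Then $\partial_Tf(c_T,v;\cdot)$ belongs to the link model and agrees with $f$ on $B_T\setminus X_v$. It therefore vanishes at the observations in $B_T\setminus X_v$. Lemma 3 gives $\pi_T(\Omega_T)\le\delta_{|T|}$, except with probability $3e^{-c_0\lambda l}$. There are at most $4^kp$ pairs $(G,T)$, and $\lambda\ge c_0\log p$, so (A.9) follows.

Condition on the observations up to time $t_1$, and assume (A.9). An empty slice is contained in $\Omega$, so every empty slice is top.

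*Step three: expansion in top slices.* Let $G=\{x_e=a\}$ be top. By (A.5) and (A.9), we can choose $v\in L_e$ so that the set $G^\circ$ of cells $(a,x')$ with no lower corner in $\Omega$ satisfies
$$\pi(G\setminus G^\circ\mid G)\le2^kR^{2k}\delta\le(2R)^{-2k}/4. \tag{A.11}$$
Every $f\in\mathcal N(t_1)$ agrees on $G^\circ$ with the constant function $\partial_ef(a,v;\cdot)$. Denote this constant by $f_G$.

Call $G$ *open* if no observation falls in $G^\circ$ during $(t_1,t_0]$. If $f\in\mathcal N(t_0)$, then $f_G=0$ unless $G$ is open.

Fix an integer $s$ and distinct top slices $G_0,G_1,\dots,G_s$. By (A.7) and (A.11), for large $l$ the set $(G_1^\circ\cup\dots\cup G_s^\circ)\setminus G_0$ has probability at least $s\beta^k/2$. Hence, whether or not we also condition on the observations in $G_0$,
$$P(G_1,\dots,G_s\text{ are open})\le\exp(-s\varepsilon R^{-2k}\lambda/8)\le l^{-\gamma s}, \tag{A.12}$$
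where $\gamma\in(0,1]$ is a constant that does not depend on $s$.

If $\lambda\ge\log^2p$, the first bound in (A.12) shows that with high probability no slice is open. Then (A.9), (A.11) and Lemma 4 give $\mathcal N(t_0)=\{0\}$, and we are done. So assume that $\lambda<\log^2p$. Since $p\le\lambda l^k$, both $\lambda$ and $K$ are $O(\log^2l)$, and the number of slices is $l^{k+o(1)}$.

A *line* is a family of top slices that fix the same variables and differ only in the level of one given variable. Its members are disjoint, so they are open independently. By (A.12) and a Chernoff bound, with high probability no line has more than $l^{1-\gamma/2}$ open members.

Take any slice $G$, and any $e\in\mathcal E$ of size $k$ other than the set of variables fixed by $G$. Some $j\in e$ is not fixed by $G$. Conditioning on all variables except $j$ shows that the open slices of $e$ have total probability at most $Rl^{-\gamma/2}$ given $G$. Therefore
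$$\pi(\text{the union of the open slices other than }G\mid G)\le KRl^{-\gamma/2}=o(1). \tag{A.13}$$
For $f\in\mathcal N(t_0)$, the bounds (A.9), (A.11) and (A.13) show that $f-\sum_Gf_G1_G$ satisfies the hypothesis of Lemma 4. Thus
$$f=\sum_{G\text{ open}}f_G1_G\qquad\text{for every }f\in\mathcal N(t_0). \tag{A.14}$$
By (A.13), each open slice has a cell in no other open slice. So the indicators of the open slices are linearly independent.

*Step four: removing slices with many observations.* By (A.7), the intersection of two distinct top slices has expected count $O(\lambda/l)$ at time $t_0$. There are $l^{2k+o(1)}$ pairs. So, with high probability, no such intersection contains more than $2k$ observations at time $t_0$.

Put $s=\lceil(k+1)/\gamma\rceil$ and $r=2ks$. Call a top slice *sparse* if it has fewer than $r$ observations at time $t_0$. Suppose that $G_0$ is not sparse, and that each of its first $r$ observations lies in an open slice other than $G_0$. These observations lie in at most $rK$ other top slices, and at least $s$ of those must be open. By (A.12), conditionally on the observations in $G_0$, this has probability at most
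$$(rK)^sl^{-\gamma s}\le l^{-k-1+o(1)}.$$
Hence, with high probability, every top slice that is not sparse contains an observation, made by time $t_0$, that lies in no other open slice. Evaluating (A.14) at that observation shows that $f_G=0$ unless $G$ is sparse.

*Step five: separating the sparse slices.* Put $t_2=l^k\log^3l$. Then $t_2\ge t_0$, and with high probability no slice is empty at time $t_2$.

We bound, without any conditioning, the expected number of observations up to time $t_2$ that lie in two sparse slices. If $G$ and $G'$ are sparse, then $G\setminus G'$ and $G'\setminus G$ each contain fewer than $r$ observations at time $t_0$. These two events are independent of each other and of the observations in $G\cap G'$. Since $t_0\pi(G\cap G')=o(1)$ and $t_0\pi(G)=l^{o(1)}$, the first has probability at most $l^{o(1)}e^{-t_0\pi(G)}$, and similarly for the second. The expected number is therefore at most
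$$l^{o(1)}\sum_Ge^{-t_0\pi(G)}\sum_{G'\ne G}t_2\,\pi(G\cap G')\,e^{-t_0\pi(G')}\le l^{\,k\rho'-k(1-\rho')/Q+o(1)}.$$
Here we used $t_0\ge t_*$, the bound (A.8), and $\sum_{G'}t_2\pi(G\cap G')\le Kt_2\pi(G)=l^{o(1)}$. The right side tends to zero, because $\rho'<1/(1+Q)$.

So, with high probability, each observation up to time $t_2$ lies in at most one sparse slice. Let $t_0\le t\le t_2$ and $f\in\mathcal N(t)\subseteq\mathcal N(t_0)$. Evaluating (A.14) at the observations gives $f_G=0$ for every sparse slice that is not empty at time $t$. Thus $\mathcal N(t)$ is spanned by the indicators of the empty slices. These slices are open, so their indicators are linearly independent. In particular $\mathcal N(t_2)=\{0\}$, and $d=z=0$ at all later times. This proves (b). ∎

**Proof of Corollary 1.** By (3.1) and Theorem 1, with high probability
$$\max\{\tau_0,(1-\varepsilon)N_*\}\le\tau_2\le\max\{\tau_0,\lceil(1+\varepsilon)N_*\rceil\}.$$
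This gives the first two statements. For equally likely cells, $N_*=p$. A union bound over the slices gives $\tau_0\le(1+\varepsilon)l^k\log p$ with high probability. A lower bound on $\tau_0$ is needed only when $p<l^k\log p$. In that case $l\to\infty$ and $\log p\sim k\log l$. The coupon collector's bound for one $k$-way marginal table then gives $\tau_0\ge(1-\varepsilon)l^k\log p$ with high probability. ∎
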